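# Just shuffle once: repeating one random order simulates reshuffling for recurrent language models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent language models are sensitive to the order of their context. One remedy is to repeat the prompt, in the hope that this exposes the model to all data orders. We prove a general form of this principle for finite-state models with position-dependent updates and free random coins. If a context of $N$ items is shuffled **once**, then $\tilde O(p^2s^2)$ identical copies simulate any $s$-bit model on $p$ **independent** shuffles, up to any fixed total variation error and with no extra state. The simulator only skips tokens, using a mask that is independent of the model and the data.

As a consequence, a model that answers a yes/no question correctly on two thirds of the orders can be made reliable on all but a $2^{-t}$ fraction of them, using $O(t^2\log^2N)$ copies. For two-layer models built from short convolutions and fixed-point linear attention, two copies suffice if the state grows by that factor. The quadratic dependence on $t$ is optimal for masks up to logarithms, and the initial randomness cannot be removed at a comparable cost.

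Finally, reshuffling does not close the recall gap. A model that is fixed before the shuffles are drawn needs $\Omega(n/p^2)$ bits to compute the parity of the values recalled from $n$ keys, for every $p$. The usual communication argument stops at $p=O(\log n)$.

## 1 Introduction

A recurrent language model must decide what to store before it has seen the rest of its context. Its quality therefore depends on data order. Arora et al. [1] study this effect through set disjointness and propose JRT-Prompt, which repeats the context. Their motivation is that repetition amounts to showing the model every order.

For two blocks this is literally true:

$$
A\;\underbrace{B\;\;A}_{\textbf{reversed}}\;B .
$$

However, a context may hold $N$ facts, documents or demonstrations. A few copies then contain almost none of its $N!$ orders as subsequences. The direct alternative is to reshuffle the context before each repeat. *Can identical copies do what independent shuffles do, and can either close the recall gap?*

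**Understanding what repetition shows the model.** Our main result is that one shuffle can replace many (Theorem 1). From repeated copies of one random order, we select a subsequence that a small recurrent model cannot distinguish from fresh shuffles. The number of copies is polynomial in the state size and the number of shuffles, and only polylogarithmic in $N$. The result makes no assumption about the task or the update rule. It also holds when the initial order falls $t$ bits short of uniform.

**Making bad orders rare.** Rerunning a model does not help when the order itself causes the error. Theorem 1 gives a general way to reduce this kind of error. With $O(t^2\log^2N)$ copies, a model can approximate its own average over all orders, starting from all but a $2^{-t}$ fraction of orders (Corollary 2). A stack of $L$ exactly composable layers, such as fixed-point linear attention, can do this with $L$ copies and a larger state (Corollary 3).

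**Beyond identical repeats.** The recall lower bound in [1] needs every copy to have the same order. Under reshuffling, only a $2^{-\Theta(p)}$ fraction of tokens stays on one side of a cut in all $p$ reads. The standard reduction thus gives nothing after logarithmically many reads. We pass this limit by analytic continuation in the correlation between successive shuffles. For a recall task with a one-bit answer, $n^{o(1)}$ independent shuffles still leave a memory requirement of $n^{1-o(1)}$ (Theorem 6).

In summary, we give (1) a simulation of reshuffling by repetition, (2) error reduction over data orders, and (3) recall lower bounds for polynomially many independent shuffles. These are also results about random-order streaming algorithms, where to our knowledge they are new.

## 2 Background

We fix the model here and discuss related work in Appendix A.

**Recurrent models.** An *$s$-bit model* has at most $2^s$ states, a start state, an update map for each position, and an output map on the final state. Updates may depend on position, as in [1]. A randomized model is a distribution over such models, so its coins do not count toward its state. The coins are independent of the context and of its order.

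**Contexts and orders.** A context is a list $x=(x_1,\dots,x_N)$ with $N\ge2$. For a permutation $\sigma$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(N)})$. We compare two prompts:

$$
\underbrace{x_\sigma\,x_\sigma\cdots x_\sigma}_{r\ \textbf{identical copies}}
\qquad\text{and}\qquad
\underbrace{x_{\sigma_1}\,x_{\sigma_2}\cdots x_{\sigma_p}}_{p\ \textbf{independent uniform shuffles}} .
$$

A random order is *$t$-random* if no permutation has probability above $2^t/N!$. A uniform order is $0$-random. Conditioning it on an event of probability at least $2^{-t}$ gives a $t$-random order.

**Masks.** A *mask* on $r$ copies is a subset of the $rN$ positions. The *masked prompt* is the subsequence at those positions. A model can apply a mask internally by leaving its state unchanged at the other positions. This costs no state, and the prompt remains a plain repetition.

The notation $\tilde O$ hides factors polylogarithmic in $N$ and $p$.

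## 3 Understanding the role of repetition in data order

In this section, we state the simulation and its consequences. All proofs are in Appendix B.

### 3.1 Analysis of repetition and reshuffling

**Theorem 1 (One shuffle suffices).** *Let $p\ge1$, $s,t\ge0$ and $0<\varepsilon\le1/2$. Put*

$$
D=(s+t)\ln2+\ln(4p/\varepsilon),\qquad \Lambda=\ln(4pN/\varepsilon).
$$

*There is a random mask on*

$$
r\le 480\,p^2D^2\Lambda^2/\varepsilon^2
$$

*copies, whose law depends only on $N,p,s,t,\varepsilon$, with the following properties.*

1. *The masked prompt consists of $p$ consecutive permutations of the context.*
2. *Take any $s$-bit model, any context $x$, and any $t$-random order $\sigma$ independent of the mask. The final state on the masked copies of $x_\sigma$ is within total variation distance $\varepsilon$ of the final state on $p$ independent shuffles of $x$.*

*The state bound is needed only between consecutive permutations. In particular, for $p=1$ one may take $s=0$, and the masked order is itself $\varepsilon$-close to uniform.*

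Selecting one item per copy would take $pN$ copies. Theorem 1 improves on this when $p(s+t)^2$ is well below $N$.

**The mask.** We divide the positions into small random classes. We read the classes one after another, each cyclically from its own random starting point. A class takes two copies to read.

The model's state holds little information about the initial order, and a random class inherits a small share of it. Summed over all classes, however, these shares need not be small. The random starting points remove their first-order part. What remains is quadratic in each share, and so has a small sum.

### 3.2 Consequences for in-context learning

**Independent demonstrations.** A list of i.i.d. demonstrations is already in uniformly random order. On such data, Theorem 1 applies with $t=0$ and no shuffling at all.

**Reducing the reliance on data order.** The parameter $t$ lets us control all but an exponentially small set of orders.

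**Corollary 2.** *Let $M$ be an $s$-bit model that reads once and answers yes or no. Let $\mu(x)$ be its probability of answering yes on a uniform order of $x$. For $t\ge1$ and $0<\varepsilon\le 1/2$, there is a randomized $s$-bit model $M'$ that reads*

$$
O\!\left(\varepsilon^{-2}\,(t+\log(1/\varepsilon))^2\log^2(N/\varepsilon)\right)
$$

*identical copies and has the following guarantee. For every $x$ and all but a $2^{-t}$ fraction of orders $\sigma$,*

$$
\bigl|\Pr[M'\text{ answers yes on the copies of }x_\sigma]-\mu(x)\bigr|\le\varepsilon .
$$

*In particular, suppose $M$ is correct with probability at least $2/3$ on a uniform order of each context, and let $0<\delta\le1/3$. Then $O(t^2\log^2N)$ copies and $O(s\log(1/\delta))$ bits give success probability $1-\delta$ on all but a $2^{-t}$ fraction of the orders of each context.*

**When reading twice is enough.** Consider a stack of recurrent layers. Each layer updates its own state and passes a function of its state and input to the next layer. Call the stack *composable with $s$ bits* if there are $s_\ell$ with $\sum_\ell s_\ell=s$ such that layer $\ell$ has at most $2^{s_\ell}$ states, and its update maps generate a monoid with at most $2^{s_\ell}$ elements.

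Linear attention with fixed-point accumulators (modulo the word size) is composable, because its updates are translations. Short convolutions and sliding windows over finite-precision inputs are composable, because a composite update is determined by the last few inputs. Thus fixed-point Based [2] is composable with $s$ proportional to its state size. Gates with floating-point rounding need not be.

**Corollary 3.** *Suppose the model in Theorem 1 or Corollary 2 is an $L$-layer stack that is composable with $s$ bits. Then its run on $r$ masked copies can be reproduced exactly by a recurrent model that reads $L$ copies and has $O(rs)$ bits.*

So for a two-layer composable model, two reads and $O(st^2\log^2N)$ bits make bad orders $2^{-t}$-rare.

## 4 Limits of repetition and reshuffling

### 4.1 The number of copies

The quadratic dependence on $t$ in Theorem 1 is optimal for masks, up to logarithms.

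**Proposition 4.** *Let $n\ge2$, $N\ge100n^4$ and $t=n\log_2(20n^2)$. Suppose a random mask on $r$ copies keeps each of the $N$ positions exactly once, and turns every independent $t$-random order into one that is $1/2$-close to uniform. Then $r>n(n-1)/4=\Omega(t^2/\log^2t)$.*

A polynomial cost in $t$ is necessary for any method, whether or not it uses masks.

**Proposition 5.** *For $N=6n^2$, there is a task that a $3$-bit model solves with probability at least $0.9$ in one read of a uniform order. Let $t=N+4$. Suppose an $s$-bit model reading $r$ identical copies solves the task with probability at least $2/3$ on all but a $2^{-t}$ fraction of the orders of each context. Then $rs=\Omega(\sqrt t)=\Omega(\sqrt N)$.*

In particular, a polylogarithmic overhead is impossible from a worst-case initial order.

### 4.2 Recall with reshuffled prompts

Given $a,b\in\{0,1\}^n$, let

$$
A=\{(i,a_i):i\in[n]\},\qquad B=\{(i,2-b_i):i\in[n]\}.
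$$

The context lists these $2n$ elements, each labelled with its set. Then $|A\cap B|=\sum_i a_ib_i$. In the language of recall, key $i$ has value $a_i$ and is queried when $b_i=1$. The *recall parity* task asks for $|A\cap B|\bmod2$, the parity of the recalled values.

**Theorem 6.** *Let $s,p\ge1$. An $s$-bit model reading $p$ independent shuffles computes recall parity on uniform $a,b$ with probability at most*

$$
\frac12+\frac12\cdot4^{ps}\exp\!\left(-\frac{n}{40\pi p}\right).
$$

*Hence success probability $2/3$ requires $s=\Omega(n/p^2)$.*

A model that handles $\lceil n/p\rceil$ keys in each read uses $O(n/p+1)$ bits. The bound is therefore tight up to a factor $O(p)$. It also holds for non-causal stacks that pass at most $s$ bits across each cut, such as finite-precision prefix linear attention (Remark 11).

Theorem 1 also transfers single-shuffle lower bounds directly. We illustrate this with the problem studied in [1].

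**Corollary 7.** *Suppose an $s$-bit model reading $p$ independent shuffles decides whether $A\cap B=\emptyset$ with probability at least $2/3$ for all $a,b$. Then*

$$
p^2\,(s+\log 2p)^3\log^2(2pn)=\Omega(n).
$$

Thus a model with polylogarithmic state needs $n^{1/2-o(1)}$ shuffles for set disjointness.

## 5 Conclusion

After one shuffle, identical copies give a recurrent model the power of independent shuffles at polynomial cost. They also make bad orders exponentially rare. Neither kind of prompt solves recall with polylogarithmic state and polylogarithmically many reads.

The simulations show what a model can represent. We do not claim that pretrained models learn them. Two quantitative gaps remain open: the factor $p$ in Theorem 6, and a near-linear bound for set disjointness itself. Our lower bounds also do not cover a model tailored to a sequence of orders that it knows in advance.

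---

Appendix A discusses related work, and Appendix B contains the proofs.

## A Extended related work discussion

**Prompting strategies.** Our starting point is [1], which proves a memory bound of $\Omega(\min\{|A|,|B|\}/p)$ for $p$ identical reads. Repetition also helps Transformers empirically [1, 3]. Averaging a model over all orders is known as Janossy pooling [4]. Corollary 2 approximates this average without reordering the prompt. Single shuffles and reshuffling have been compared for particular optimization methods [5], whereas Theorem 1 covers every finite-state update rule.

**Random-order streams.** The closest lower bounds are those of Chakrabarti, Cormode and McGregor [6]. They treat repeated passes over one random order, as do bounds for i.i.d. samples [7, 8]. Chiplunkar et al. [9] study a different relaxation of uniform order, in which items arrive in hidden batches.

When the order changes between passes, bounds for oblivious branching programs apply. Two-party arguments reach about $\log n$ reads [10], and multiparty arguments reach about $\log^2n$ reads for suitable functions [11]. Unlike ours, these bounds allow the model to know the orders in advance.

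Strong tradeoffs are known when tokens are sampled with replacement [12, 13]. That model behaves differently: the parity of the input bits is hard there, but takes one bit of state and one shuffled read here.

**Techniques.** Our mask is an inverse riffle shuffle [14] with an independent cut of each pile. Reusing a random source because a small state knows little about it is the idea of Nisan and Zuckerman [15]. Lemma 8 is a variant of correlation rounding [16] and of the entropy calculations used for parallel unmasking [17]. Lemma 9 is a special case, up to the constant, of the bound on entropy contraction by Hellinger diameter [18]. We include proofs of both. Transferring estimates by the maximum principle, as in Theorem 6, is familiar from trace reconstruction [19].

## B Theoretical results

**Notation.** Let $\mathbb T=[0,1)$ with addition modulo $1$. For a density $g$ on a power of $\mathbb T$, write $\mathrm{KL}(g)=\int g\ln g$ for its divergence from uniform. Write $g_S$ for its marginal on the coordinates in $S$.

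For bounded $g$, the function $h(S)=\mathrm{KL}(g_S)$ is monotone and supermodular, with $h(\emptyset)=0$. These are the standard entropy inequalities. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### B.1 Construction of the mask

With $D$ and $\Lambda$ as in Theorem 1, set

$$
\beta=\frac{\varepsilon^2}{96\,pD^2\Lambda},\qquad m=\lceil\Lambda/\beta\rceil+1 .
$$

Since $D,\Lambda>2$, we have

$$
m\le2\Lambda/\beta,\qquad N(1-\beta)^{m-1}\le\varepsilon/(4p). \tag{1}
$$

Draw $N$ independent uniform points of $\mathbb T$ and sort them. Give the $\ell$th smallest to position $\ell$ as its *stamp*. The mask has $p$ *rounds*. They share the stamps and are otherwise independent. Each round uses $2m+1$ copies:

1. For $u=1,\dots,m$, each position not yet chosen in this round joins class $I_u$ independently with probability $\beta$. Draw a uniform angle $\theta_u\in\mathbb T$.
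2. Copy $2u-1$ keeps the positions of $I_u$ whose stamps are at least $1-\theta_u$. Copy $2u$ keeps the rest of $I_u$.
3. The last copy keeps the *leftover* positions, which joined no class.

Each round lists every item once, and it lists class $I_u$ in increasing order of stamp plus $\theta_u$ modulo $1$. The number of copies is $p(2m+1)\le5p\Lambda/\beta$, as claimed.

From now on we index stamps and classes by items instead of positions. Let $z_i$ be the stamp of item $i$. The density of $z\in\mathbb T^N$ is $N!$ times the probability that $\sigma$ is the order sorting $z$. So this density is at most $2^t$. Class labels are i.i.d. given $\sigma$ and the stamps. Hence the classes and angles are independent of $z$, and independent across rounds.

Put $y_i=z_i+\theta_u$ for $i\in I_u$, and $y_i=z_i$ for leftovers. The *view* of a round consists of its classes and $y$. The view determines the order. Call a view *ideal* if $y$ is uniform on $\mathbb T^N$ and independent of the classes. By symmetry among the items, an ideal view gives a uniform order.

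### B.2 Stamps in one class are nearly independent

Let $J_u=I_1\cup\dots\cup I_u$, with $J_0=\emptyset$. For $z\sim g$ and $i\notin J_u$, let $g_{u,i}$ be the conditional density of $z_i$ given $z_{J_u}$.

The *product sampler* for $g$ proceeds through $u=1,\dots,m$. It draws $I_u$ as above, and then draws the stamps $z_i$, $i\in I_u$, independently from $g_{u-1,i}$. It draws the leftover stamps from their joint conditional law under $g$. Wherever a conditional law is undefined, we use the uniform law.

**Lemma 8.** *Let $g$ be a bounded density. Let $P$ be the law of the classes together with an independent $z\sim g$. Let $P'$ be their law under the product sampler. Then $\mathrm{KL}(P\,\|\,P')\le2\beta\,\mathrm{KL}(g)$.*

*Proof.* Let $h(S)=\mathrm{KL}(g_S)$, and define

$$
e_u=\mathbb E\,[h(J_u)-h(J_{u-1})],\qquad
d_u=\mathbb E\sum_{i\notin J_u}[h(J_u\cup\{i\})-h(J_u)] .
$$

These numbers are nonnegative, and $\sum_ue_u\le\mathrm{KL}(g)$. Expanding the log-likelihood ratio class by class gives

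$$
\mathrm{KL}(P\,\|\,P')=\sum_{u=1}^m(e_u-\beta d_{u-1}).
$$

By supermodularity,

$$
e_u\le\mathbb E\sum_{i\in I_u}[h(J_u)-h(J_u\setminus\{i\})]=\frac{\beta}{1-\beta}\,d_u .
$$

For the equality, fix $i$ and condition on $i\notin J_{u-1}$ and on $J_u\setminus\{i\}$. Then $i$ joins $I_u$ with probability $\beta$, and stays outside $J_u$ with probability $1-\beta$.

It follows that $e_u-\beta d_u\le\beta e_u$, and so

$$
\mathrm{KL}(P\,\|\,P')\le\beta\sum_{u<m}e_u+e_m .
$$

Finally, (1) gives $e_m\le\Pr[I_m\ne\emptyset]\,\mathrm{KL}(g)\le N\beta(1-\beta)^{m-1}\mathrm{KL}(g)\le\beta\,\mathrm{KL}(g)$. ∎

### B.3 A random rotation removes first-order information

**Lemma 9.** *For densities $w,g$ on $\mathbb T$ with finite divergence, $\mathrm{KL}(w*g)\le12\,\mathrm{KL}(w)\,\mathrm{KL}(g)$.*

*Proof.* For $0\le\lambda<1$, put

$$
w_\lambda=1-\lambda+\lambda w,\qquad \Phi_w(\lambda)=(1-\lambda)\int\frac{(w-1)^2}{w_\lambda}.
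$$

Taylor's formula for $\lambda\mapsto w_\lambda\ln w_\lambda$ gives $\mathrm{KL}(w)=\int_0^1\Phi_w$. The function $\Phi_w$ is nonincreasing, because $(1-\lambda)/w_\lambda$ is.

Let $v=w*g$. Then $v-1=(w-1)*(g-1)$ and $v_\lambda=w_\lambda*g$. Write $g-1=(\sqrt g-1)(\sqrt g+1)$. Cauchy–Schwarz gives, pointwise,

$$
(v-1)^2\le\left[\frac{(w-1)^2}{w_\lambda}*(\sqrt g-1)^2\right]\cdot\Bigl[w_\lambda*(\sqrt g+1)^2\Bigr].
$$

For $\lambda\le1/2$ we have $v_\lambda\ge1/2$, so the second factor is at most $2v_\lambda+2\le6v_\lambda$. Divide by $v_\lambda$ and integrate. Using the standard bound $\int(\sqrt g-1)^2\le\mathrm{KL}(g)$, we obtain $\Phi_v(\lambda)\le6\,\mathrm{KL}(g)\,\Phi_w(\lambda)$ for $\lambda\le1/2$. Since $\Phi_v$ is nonincreasing,

$$
\mathrm{KL}(v)\le2\int_0^{1/2}\Phi_v\le12\,\mathrm{KL}(g)\,\mathrm{KL}(w).\qquad∎
$$

**Lemma 10.** *Let $z_1,\dots,z_k\in\mathbb T$ be independent, with densities $g_i$ and $\kappa_i=\mathrm{KL}(g_i)<\infty$. Let $\theta$ be uniform and independent of them. The law of $(z_1+\theta,\dots,z_k+\theta)$ has divergence at most $12\sum_{i<j}\kappa_i\kappa_j$ from uniform.*

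*Proof.* Put $y_i=z_i+\theta$. Fix $j$, and let $w$ be the conditional density of $\theta$ given $y_{<j}$. Given $\theta$, the vector $y_{<j}$ has divergence $\sum_{i<j}\kappa_i$ from uniform. Therefore

$$
\mathbb E\,\mathrm{KL}(w)=I(\theta;y_{<j})\le\sum_{i<j}\kappa_i .
$$

The conditional density of $y_j$ given $y_{<j}$ is $w*g_j$. By Lemma 9, its expected divergence is at most $12\kappa_j\sum_{i<j}\kappa_i$. Sum over $j$ using the chain rule. ∎

### B.4 Proof of Theorem 1

Fix the context and the model's coins. Let $q_j$ be the state after round $j$ of the masked prompt, with $q_0$ the start state.

For $0\le j<p$, let $f^{j,q}$ be the sub-probability density of $z$ on the event $q_j=q$. Then $f^{j,q}\le2^t$. Let $g^{j,q}=f^{j,q}/\Pr[q_j=q]$, or the uniform density if that event has probability zero. We have

$$
\mathbb E\,\mathrm{KL}(g^{j,q_j})\le t\ln2+H(q_j)\le D, \tag{2}
$$

where the entropy is in nats.

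We compare three processes. Each generates classes, stamps and angles for $p$ rounds, and runs the model on the resulting orders. If the state after round $j$ is $q$, round $j+1$ draws its stamps as follows.

- **$P_1$** draws a fresh stamp vector from $g^{j,q}$.
- **$P_2$** uses the product sampler for $g^{j,q}$.
- **$P_3$** follows $P_2$ with two changes. Leftover stamps are independent and uniform. The stamps of $I_{u+1}$ are also independent and uniform whenever

$$
\sum_{i\notin J_u}\mathrm{KL}(g^{j,q}_{u,i})>D. \tag{3}
$$

**Step 1: $P_1$ has the correct final state.** Suppose the state after round $j$ has the same law in $P_1$ as on the masked prompt. Then so does the pair consisting of this state and the stamps used in round $j+1$. In both cases, the new classes and angles are independent of this pair. Hence the next state has the same law, and the claim follows by induction.

**Step 2: $P_1$ is close to $P_2$.** Apply Lemma 8 in each round. The chain rule, Step 1 and (2) give $\mathrm{KL}(P_1\|P_2)\le2\beta pD$. Thus

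$$
\mathrm{TV}(P_1,P_2)\le\sqrt{\beta pD}\le\varepsilon/4 .
$$

**Step 3: $P_1$ is close to $P_3$.** Call a run *bad* if some round has a leftover, or if (3) ever holds. By (1), leftovers occur with probability at most $\varepsilon/4$.

To bound the probability of (3) under $P_1$, fix $j$, $q$ and the classes, and write $f=f^{j,q}$. Given $z_{J_u}$, the other stamps have joint density at most $2^t/f_{J_u}(z_{J_u})$. The sum in (3) is at most the divergence of this joint density, and hence at most $\ln(2^t/f_{J_u}(z_{J_u}))$. So (3) implies

$$
f_{J_u}(z_{J_u})<\eta,\qquad\text{where }\ \eta=2^te^{-D}=\frac{\varepsilon}{4p\,2^s}.
$$

Let $E_u$ be the set of $z$ for which this inequality first holds at index $u$. Membership in $E_u$ depends only on $z_{J_u}$, so

$$
\int_{E_u}f=\int_{E_u}f_{J_u}\le\eta\,\mathrm{vol}(E_u).
$$

The sets $E_u$ are disjoint, so their total mass under $f$ is at most $\eta$. Average over the classes, and sum over at most $2^s$ states and $p$ rounds. This bounds the probability of (3) by $\varepsilon/4$. Hence $P_1(\text{bad})\le\varepsilon/2$.

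The laws $P_2$ and $P_3$ agree on every event that contains no bad run. For any event $E$, it follows that

$$
P_1(E)\le P_2(E\setminus\text{bad})+\frac\varepsilon4+\frac\varepsilon2\le P_3(E)+\frac{3\varepsilon}4 .
$$

So $\mathrm{TV}(P_1,P_3)\le3\varepsilon/4$.

**Step 4: the views in $P_3$ are nearly ideal.** Reveal the views one class at a time. Condition on everything generated before the current class, including unrotated stamps and angles.

Each remaining item $i$ now has a prescribed density, with divergence $\kappa_i$. The rule (3) ensures that $\sum_i\kappa_i\le D$. The class has the same conditional law as in an ideal view, and it contains any given pair of remaining items with probability $\beta^2$. By Lemma 10, the expected divergence of its rotated stamps from uniform is at most

$$
12\beta^2\sum_{i<i'}\kappa_i\kappa_{i'}\le6\beta^2D^2 .
$$

By convexity, this bound still holds when we condition only on the parts of the views revealed so far. Leftover stamps contribute nothing. By the chain rule and (1), the divergence of all $p$ views from $p$ independent ideal views is at most

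$$
6pm\beta^2D^2\le12p\Lambda\beta D^2=\varepsilon^2/8 .
$$

Their total variation distance is therefore at most $\varepsilon/4$.

The views determine the final state, and independent ideal views give independent uniform shuffles. Steps 1, 3 and 4 give total distance at most $\varepsilon$. The state bound was used only for $q_0,\dots,q_{p-1}$, and $q_0$ is fixed. This proves the last assertion of the theorem. ∎

### B.5 Proofs of the consequences

*Proof of Corollary 2.* Take the mask of Theorem 1 with $p=1$, $s=0$ and $t+1$ in place of $t$. Let $M'$ run $M$ on the masked prompt.

Fix $x$. Consider the orders on which $M'$ answers yes with probability greater than $\mu(x)+\varepsilon$. If they made up more than a $2^{-t-1}$ fraction of all orders, a uniform one among them would be $(t+1)$-random. The masked order would then be $\varepsilon$-close to uniform, which is a contradiction. The same argument applies to probabilities below $\mu(x)-\varepsilon$. This proves the first claim.

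For the second, take $\varepsilon=1/12$. On every non-exceptional order, $M'$ is correct with probability at least $7/12$ over its own coins. Run $O(\log(1/\delta))$ independent instances in parallel and take the majority. ∎

*Proof of Corollary 3.* Fix the mask. The masked prompt is a concatenation of $r$ pieces, and each piece is a subsequence of $x_\sigma$. The mask also determines the position of every kept token within the masked prompt.

We maintain the following invariant: before read $\ell$, we know the states of layers $1,\dots,\ell-1$ at the start of every piece. This is vacuous for $\ell=1$.

During read $\ell$, run these layers on all $r$ pieces in parallel, sending each token to the pieces that keep it. This produces the true inputs to layer $\ell$ within every piece. For each piece, maintain the composite of the corresponding updates of layer $\ell$, which takes $s_\ell$ bits.

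At the end of the read, apply these composites in order to the start state of layer $\ell$. This gives its state at the start of every piece, and its final state. After $L$ reads, all final states are known. We store $O(s)$ bits per piece. ∎

### B.6 Lower bounds on the number of copies

*Proof of Proposition 4.* Let $W=\lfloor N/(10n^2)\rfloor\ge10n^2$. Condition a uniform order on items $1,\dots,n$ lying in the first $W$ positions. This event has probability at least $((W-n)/N)^n\ge(20n^2)^{-n}$, so the resulting order is $t$-random.

Suppose $r\le n(n-1)/4$, and fix the mask. Partition the first $W$ positions according to which copy keeps them. Two positions in the same part are less than $W$ apart in the masked order.

By the birthday bound, $n$ independent uniform positions in $[W]$ fall in distinct parts with probability at most $e^{-n(n-1)/(2r)}\le e^{-2}$. They are distinct positions with probability at least $1-n^2/(2W)\ge0.95$. So with probability at least $1-e^{-2}/0.95>0.85$, two of the items $1,\dots,n$ are less than $W$ apart in the masked order.

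In a uniform order, this event has probability at most $\binom n2\cdot2W/N\le0.1$. The total variation distance therefore exceeds $1/2$. ∎

*Proof of Proposition 5.* Given $a,b\in\{0,1\}^n$, the context contains $3n$ copies of each token $(\mathsf A,i,a_i)$ and $3n$ copies of each token $(\mathsf B,i,b_i)$. The task is to decide whether $a_i=b_i=1$ for some $i$.

Divide one read into $n$ equal blocks. In block $i$, use two bits to check whether both $(\mathsf A,i,1)$ and $(\mathsf B,i,1)$ appear. A third bit records whether any check has succeeded. There are no false positives. In a uniform order, a given intersection is missed with probability at most $2(1-1/n)^{3n}<0.1$.

For the lower bound, the orders that put all $\mathsf A$-tokens first make up at least a $2^{-N}$ fraction of all orders. At most $1/16$ of them are exceptional. Alice and Bob can therefore shuffle their own tokens and simulate the model with $2rs$ bits of communication. They succeed with probability at least $\frac{15}{16}\cdot\frac23=\frac58$ on every input. Set disjointness on $n$ bits requires $\Omega(n)$ communication at any constant advantage, even with public coins [20]. ∎

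### B.7 Lower bounds for reshuffled recall

*Proof of Theorem 6.* By averaging, it suffices to treat a deterministic model.

**Correlated shuffles.** Generate an order by marking each token *early* or *late*, shuffling each part uniformly, and reading the early part first. If the marks are independent fair coins, the order is uniform.

Let $\omega_j$ be the vector of marks in read $j$. For $\rho\in[0,1]$, consider the following Markov chain. The vector $\omega_1$ is uniform. Between reads, each index $i\in[n]$ independently keeps the marks of its two tokens with probability $\rho$. Otherwise it redraws both marks. At $\rho=0$, the reads are independent uniform shuffles. Define

$$
C(\rho)=\mathbb E\,(-1)^{\text{output}+\sum_ia_ib_i},
$$

where $a,b$ are uniform. The success probability in the theorem is $(1+C(0))/2$.

**A bound on the unit disc.** The transition operator of the chain is

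$$
T_\rho=\bigotimes_{i=1}^n\bigl(\Pi+\rho(\mathrm{Id}-\Pi)\bigr),
$$

where $\Pi$ averages over the two marks of one index. We use $L^2$ of the uniform probability measure, in which $\Pi$ is an orthogonal projection. So $\|T_\rho\|\le1$ for every *complex* $\rho$ with $|\rho|\le1$.

Let $\gamma$ list the model's states after each of the $2p$ parts. There are at most $4^{ps}$ such lists, and each determines the output. Fix $a,b,\gamma$. Let $F_j(\omega)\in[0,1]$ be the probability that read $j$, with marks $\omega$ and started from the state prescribed by $\gamma$, passes through the next two states of $\gamma$.

Regard $F_j$ as a multiplication operator, which has norm at most $1$. The probability of $\gamma$ is

$$
\langle\mathbf 1,\;F_1T_\rho F_2T_\rho\cdots T_\rho F_p\mathbf 1\rangle .
$$

This is a polynomial in $\rho$, of modulus at most $1$ on the unit disc. Hence $C$ is a polynomial and

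$$
|C(\rho)|\le4^{ps}\qquad\text{for }|\rho|\le1. \tag{4}
$$

**A bound near $\rho=1$.** Let $\rho_0=1-1/p$ and $\rho\in[\rho_0,1]$. Let $S$ be the set of indices whose $A$-token is early and whose $B$-token is late in every read. Indices belong to $S$ independently, each with probability at least $\rho^{p-1}/4\ge1/(4e)$.

Fix all the marks, and the bits $a_i,b_i$ for $i\notin S$. The early parts now depend only on $a_S$, and the late parts only on $b_S$. The probability of each list $\gamma$ therefore factors as $G(a_S)\,G'(b_S)$, with $G,G'\in[0,1]$. The $2^{|S|}\times2^{|S|}$ Hadamard matrix has operator norm $2^{|S|/2}$, so

$$
\Bigl|\mathbb E\,(-1)^{\sum_{i\in S}a_ib_i}\,G(a_S)G'(b_S)\Bigr|\le2^{-|S|/2}.
$$

Sum over $\gamma$ and average over what was fixed. For $\rho\in[\rho_0,1]$ this gives

$$
|C(\rho)|\le4^{ps}\left(1-\frac{1-2^{-1/2}}{4e}\right)^n\le4^{ps}e^{-n/40}. \tag{5}
$$

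**Continuation to $\rho=0$.** If $p=1$, then (5) already proves the theorem. Otherwise, consider the open unit disc with the slit $[\rho_0,1)$ removed. Let $\alpha$ be the harmonic measure of the slit seen from $0$.

We use the two-constants theorem [21, §4.3]. If a polynomial has modulus at most $K$ on this domain and at most $K\eta$ on the slit, then its modulus at $0$ is at most $K\eta^\alpha$. By (4) and (5),

$$
|C(0)|\le4^{ps}e^{-\alpha n/40}.
$$

To compute $\alpha$, let $k(\rho)=4\rho/(1+\rho)^2$ and $k_0=k(\rho_0)$. The map $k$ sends the slit disc conformally onto $\mathbb C\setminus[k_0,\infty)$. So $\sqrt{k_0-k(\rho)}$ sends it onto the right half-plane. The origin goes to $\sqrt{k_0}$. The two sides of the slit go to the segment of the imaginary axis with centre $0$ and half-length $\sqrt{1-k_0}$.

Harmonic measure in a half-plane is the subtended angle divided by $\pi$. Therefore

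$$
\alpha=\frac2\pi\arcsin\sqrt{1-k_0}=\frac2\pi\arcsin\frac{1-\rho_0}{1+\rho_0}\ge\frac1{\pi p}.
$$

This proves the stated probability bound. Success probability $2/3$ then forces $ps\ln4+\ln3\ge n/(40\pi p)$, so $s=\Omega(n/p^2)$. ∎

**Remark 11 (Non-causal models).** Consider a stack of forward and backward recurrent layers that passes at most $s$ bits in total across each cut and answers at the last position. Finite-precision prefix linear attention has this form, since a sum over the prompt splits into a forward sum and a backward sum.

Let $\gamma$ record the output and the bits crossing the $2p-1$ boundaries between parts. There are again at most $4^{ps}$ choices. Each part can check that its incoming bits produce its outgoing bits. By induction on the layers, exactly one $\gamma$ passes all the checks. So the probability of $\gamma$ factors over the parts as before, and the proof of Theorem 6 applies unchanged.

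*Proof of Corollary 7.* We use the robust lower bound for set disjointness [6], in the following form. There are absolute constants $K$ and $\delta>0$ with this property. Give each of the $2n$ bits of $a,b$, together with its name, to an independent uniform one of $K$ players. Any blackboard protocol that decides disjointness with error at most $\delta$ on every input, over its coins and the allocation, uses $\Omega(n)$ bits.

Repeat the given model a constant number of times on fresh shuffles and take the majority. This gives error at most $\delta/2$, with $O(p)$ shuffles and $s+O(1)$ bits. Apply Theorem 1 with $t=0$ and $\varepsilon=\delta/2$. We obtain a model with the same state size and error at most $\delta$ on

$$
r=O\!\left(p^2(s+\log2p)^2\log^2(2pn)\right)
$$

copies of one uniform order.

The $K$ players announce how many tokens they hold, and each shuffles their own tokens once. The concatenation of their lists is a uniform order. They simulate the $r$ reads by passing the state $Kr$ times. Hence $Kr(s+O(1))+O(\log n)=\Omega(n)$, which gives the claim. ∎
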